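\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Conv}{Conv}

\title{Orthogonal Contractive Decompositions and Sharp Trapping Radii for Perturbed Dynamics in Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arefizadeh, Arefizadeh, Etesami and Bolouki showed that if the update map of a game on Euclidean space $\R^N$ is within $\delta_2$ of a contraction with constant $L$, then its $\delta_1$-perturbations approach a ball of radius $(\delta_1+\delta_2)/(1-L)$. We strengthen this theorem using a decomposition in which the contractive and non-contractive parts add in squares. The resulting radius is given by a formula involving $N+1$ action profiles at a time. On a given domain it never exceeds the earlier radius, whichever contraction is chosen there, and it can be smaller by an unbounded factor when $N\ge2$. In particular, it suffices that each set of $k$ profiles, $2\le k\le N+1$, has its own nearby contraction. The radius is then $\big(\delta_1+\delta_2\sqrt{kN/((k-1)(N+1))}\big)/(1-L)$, and this is sharp for all parameter values. We also prove a converse: for every map on an unbounded domain and every $\delta_1>0$, our radius is asymptotically attained, after normalization, by cycles of many copies of the map joined by a nonexpansive coupling. Finally, for maps with any prescribed concave modulus, we determine the exact worst-case error of the earlier decomposition over all dimensions. A Cournot game with an entrant illustrates the results.
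\end{abstract}

\section{INTRODUCTION}

A learning rule in a game is a map on action profiles, and the long-run outcome of play is determined by its iterates. If the map is a contraction, play converges and small errors have a small effect. Discrete actions, entry decisions and perturbed payoffs often destroy this property, and play may then cycle. One can still ask for a small ball that contains all of the limiting behavior.

Arefizadeh, Arefizadeh, Etesami and Bolouki \cite{AAEB} approach this question by splitting the update map $Z$ into a contraction $C$ and a bounded remainder. Suppose that $C$ has Lipschitz constant $L<1$, that $\|Z-C\|\le\delta_2$ on a set in which play eventually stays, and that the perturbed map $K$ satisfies $\|K-Z\|\le\delta_1$. Their main result \cite[Theorem 1]{AAEB} states that the orbits of $K$ approach the ball of radius
\begin{equation}\label{old}
\frac{\delta_1+\delta_2}{1-L}
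\end{equation}
around the fixed point of $C$. A second part treats the case in which $K$ is Lipschitz and an iterate of $Z$ is a contraction. The theorem does not say which pairs $(L,\delta_2)$ are available for a given map, or whether the best pair gives a good radius. We answer both questions, and we replace \eqref{old} by a radius that admits a matching converse.

\subsection{Related Work}

Candogan, Ozdaglar and Parrilo \cite{COP} locate the limit sets of several dynamics by comparing a game with a nearby potential game. The corresponding comparison with a contraction goes back to Ostrowski \cite{Ost}. Recent analyses of inexact responses \cite{RMN} and of pacing dynamics in auctions \cite{AK} use the same principle: they bound the error against one contraction and sum a geometric series.

Maps satisfying $\|Z(x)-Z(y)\|\le L\|x-y\|+2\delta_2$ are called roughly contractive. Phu \cite{Phu} obtains approximate fixed points for them in terms of Jung's constant. Iterating this inequality and applying Jung's theorem \cite{Jung} gives a trapping radius equal to \eqref{old} times $\sqrt{2N/(N+1)}$. The two-point case of our theorem agrees with this when $\delta_1=0$ and removes the extra factor from $\delta_1$. Our $k$-point constant is that of Henk's extension of Jung's theorem \cite{Henk}, which corresponds to $L=0$. To derive it we adapt the point-removal argument of B\u{a}doiu and Clarkson \cite{BC}.

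Our decomposition is built by the one-point extension method of Kirszbraun \cite{Kir}. Under the usual correspondence between nonexpansive maps and monotone operators, it amounts to placing a graph in an enlargement of a maximal monotone operator \cite{BIS}. In that language Lemma \ref{lem:exist} can also be deduced from the work of Mart\'inez-Legaz and Svaiter \cite{MS}. We use it as a tool and include a direct proof. Our converse is in the spirit of the necessity results for small-gain conditions in robust control \cite{Sha}.

For real functions with a concave modulus $\omega$, the worst-case distance to the $\lambda$-Lipschitz functions is Korneichuk's quantity $\frac12\sup_{u\ge0}(\omega(u)-\lambda u)$ \cite{Kor}. Upper estimates for maps between Hilbert spaces follow from extension theorems \cite[Chapters 1 and 2]{BL}. We are not aware of an earlier exact formula in that setting. Our proof of one combines the Markov chain duality introduced by Ball \cite{Ball} with Schoenberg's embedding theorem \cite{Sch}.

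\subsection{Contributions}

All results concern the Euclidean norm.
\begin{itemize}
\item We prove a trapping theorem that contains the bounds in both parts of \cite[Theorem 1]{AAEB} and whose radius $R_Z$ is determined by the map itself (Theorem \ref{thm:main}). One consequence is that \eqref{old} remains valid when every $N+1$ profiles have their own nearby contraction. For fewer profiles we find the sharp constant in every dimension (Proposition \ref{prop:sharp}).
\item For every map on an unbounded domain and every $\delta_1>0$, we show that $R_Z$ is the smallest radius estimate that is stable under replication and nonexpansive coupling (Theorem \ref{thm:converse}). The estimate \eqref{old} has this stability too.
\item We determine the exact worst-case error, over all dimensions, of the decomposition of \cite{AAEB} for every concave modulus (Theorem \ref{thm:cost}). Already in the plane, there are maps and domains for which $R_Z$ has the correct order $(1-L)^{-1}$ while every contraction gives at least order $(1-L)^{-3/2}$ in \eqref{old} (Proposition \ref{prop:plane}).
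\end{itemize}

\subsection{Organization}

Sections \ref{sec:not} and \ref{sec:prob} contain the definitions and the questions. Section \ref{sec:main} proves the trapping theorem, its optimality and the comparison with \eqref{old}. Section \ref{sec:cournot} treats a Cournot game, and Section \ref{sec:conc} concludes. Two lemmas are proved in Appendix I.

\section{Notions and Terminology}\label{sec:not}

There are $N$ players with real actions. The set of action profiles is an arbitrary nonempty set $D\subseteq\R^N$, and the nominal update rule is a map $Z:D\to\R^N$, which need not be continuous. Superscripts denote indices on vectors, iterates on maps, and powers on scalars. We write $a_+=\max\{a,0\}$.

\begin{definition}{\normalfont(Path of play)}
For $\delta_1\ge0$, a \emph{$\delta_1$-path} of $Z$ is a sequence $\{x^t\}_{t\ge0}$ in $D$ with $\|x^{t+1}-Z(x^t)\|\le\delta_1$ for all $t$.
\end{definition}

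Every orbit of a map $K:D\to D$ with $\|K-Z\|\le\delta_1$ is a $\delta_1$-path. If play is known to stay eventually in a subset $D'$, as in \cite{AAEB}, one may restrict $Z$ to $D'$ and discard the initial steps.

\begin{definition}{\normalfont(Ordinary proxy)}
An \emph{$(L,\delta_2)$-proxy} of $Z$ on $S\subseteq D$ is an $L$-Lipschitz map $C:S\to\R^N$ with $\|Z(x)-C(x)\|\le\delta_2$ on $S$. We say that $Z$ has \emph{$k$-point $(L,\delta_2)$-proxies} if it has one on every subset of at most $k$ points. Proxies on different subsets need not agree.
\end{definition}

For $k=2$ this is equivalent to $\|Z(x)-Z(y)\|\le L\|x-y\|+2\delta_2$ on $D$. We will use Kirszbraun's theorem \cite{Kir}: a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

\begin{definition}{\normalfont(Orthogonal proxy)}
For $\lambda,\gamma\ge0$, an \emph{orthogonal $(\lambda,\gamma)$-proxy} of $Z$ is a $\lambda$-Lipschitz map $C:\R^N\to\R^N$ such that
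\begin{equation}\label{orth}
\|Z(x)-C(y)\|^2\le\lambda^2\|x-y\|^2+\gamma^2\qquad\text{for all }x\in D,\ y\in\R^N.
\end{equation}
\end{definition}

The name refers to the Pythagorean form of \eqref{orth}. A \emph{random profile} is a random vector with finitely many values, all in $D$. For a finitely valued random vector $\xi$ and an independent copy $\xi'$, we have
\begin{equation}\label{var}
\Var\xi:=\E\|\xi-\E\xi\|^2=\min_c\E\|\xi-c\|^2=\tfrac12\E\|\xi-\xi'\|^2.
\end{equation}

\begin{definition}{\normalfont(Defect)}
For $\lambda\ge0$, define $\gamma_k(\lambda)\in[0,\infty]$ by
\[
\gamma_k(\lambda)^2=\sup\big\{\Var Z(\xi)-\lambda^2\Var\xi:\ \xi\text{ is a random profile with at most }k\text{ values}\big\}.
\]
The \emph{defect} of $Z$ is $\gamma_Z(\lambda)=\sup_k\gamma_k(\lambda)$.
\end{definition}

For $2\le k\le N+1$ and $0\le\lambda<1$, put
\begin{equation}\label{R}
\kappa_{N,k}=\sqrt{\frac{kN}{(k-1)(N+1)}},\qquad
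R(\lambda,\gamma,\delta_1)=\frac{\delta_1+\sqrt{\lambda^2\delta_1^2+(1-\lambda^2)\gamma^2}}{1-\lambda^2}.
\end{equation}
Thus $1=\kappa_{N,N+1}\le\kappa_{N,k}<\sqrt2$. The function
\begin{equation}\label{f}
f(\rho)=\sqrt{\lambda^2\rho^2+\gamma^2}+\delta_1
\end{equation}
is nondecreasing and $\lambda$-Lipschitz on $[0,\infty)$. Solving a quadratic equation shows that $R(\lambda,\gamma,\delta_1)$ is its unique fixed point. Finally, with $R(\lambda,\infty,\delta_1)=\infty$, let
\begin{equation}\label{RZ}
R_Z(\delta_1)=\inf_{0\le\lambda<1}R\big(\lambda,\gamma_Z(\lambda),\delta_1\big).
\end{equation}

\section{Problem Formulation}\label{sec:prob}

Given $Z$ and $\delta_1$, we seek one ball that attracts all $\delta_1$-paths. Its radius should be expressed through $Z$ alone, so that no contraction has to be guessed. We then ask whether this radius can be reduced, and how much is lost by insisting on a single ordinary proxy on all of $D$.

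\section{Main Results for Dynamics in Games}\label{sec:main}

We first show that the defect can be measured on small sets of profiles.

\begin{lemma}\label{lem:finite}
For $\lambda\ge0$ and $2\le k\le N+1$, we have $\gamma_Z(\lambda)=\gamma_{N+1}(\lambda)\le\kappa_{N,k}\gamma_k(\lambda)$.
\end{lemma}

\begin{proof}
Fix $x_1,\dots,x_n\in D$ and put $z_i=Z(x_i)$. For a probability vector $p$, let $Q(p)=\Var Z(\xi)-\lambda^2\Var\xi$, where $\xi=x_i$ with probability $p_i$. On the polytope of probability vectors with a prescribed mean $\sum_ip_iz_i=\bar z$,
\[
Q(p)=\sum_ip_i\big(\|z_i-\bar z\|^2-\lambda^2\|x_i\|^2\big)+\lambda^2\Big\|\sum_ip_ix_i\Big\|^2.
\]
This function is convex, so it is maximized at a vertex. The polytope is defined by nonnegativity and $N+1$ linear equations, so a vertex has at most $N+1$ nonzero entries. This proves the equality.

For the inequality, let $n\ge3$. By \eqref{var}, $Q(p)=p^\top Ap$, where
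\[
A_{ij}=\tfrac12\big(\|z_i-z_j\|^2-\lambda^2\|x_i-x_j\|^2\big).
\]
The matrix $A$ is symmetric with zero diagonal. Let $p$ maximize $Q$ over all probability vectors, with value $q\ge0$. If an entry of $p$ vanishes, then $q\le\gamma_{n-1}(\lambda)^2$. Otherwise the Lagrange condition gives $Ap=q\mathbf 1$. Choose $i$ with $p_i\le1/n$ and put $p'=(p-p_ie_i)/(1-p_i)$. Then
\[
\gamma_{n-1}(\lambda)^2\ge Q(p')=q\,\frac{1-2p_i}{(1-p_i)^2}
=q\Big(1-\frac{p_i^2}{(1-p_i)^2}\Big)\ge q\,\frac{n(n-2)}{(n-1)^2}.
\]
Taking the supremum over the points gives $\frac n{n-1}\gamma_n(\lambda)^2\le\frac{n-1}{n-2}\gamma_{n-1}(\lambda)^2$. Hence $\frac{N+1}N\gamma_{N+1}(\lambda)^2\le\frac k{k-1}\gamma_k(\lambda)^2$.
\end{proof}

The defect is the only obstruction to an orthogonal decomposition. The next lemma is proved in Appendix I.

\begin{lemma}\label{lem:exist}
Let $\lambda,\gamma\in[0,\infty)$. The map $Z$ has an orthogonal $(\lambda,\gamma)$-proxy if and only if $\gamma_Z(\lambda)\le\gamma$.
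\end{lemma}

We can now state the trapping theorem.

\begin{thm}\label{thm:main}
Let $Z:D\to\R^N$ and $\delta_1\ge0$.
\begin{enumerate}
\item Suppose that $0\le\lambda<1$ and $\gamma_{N+1}(\lambda)\le\gamma<\infty$. Then $Z$ has an orthogonal $(\lambda,\gamma)$-proxy. If $x^*$ is the fixed point of any such proxy and $R=R(\lambda,\gamma,\delta_1)$, then every $\delta_1$-path satisfies
\begin{equation}\label{trap}
\|x^t-x^*\|\le R+\lambda^t\big(\|x^0-x^*\|-R\big)_+\qquad(t\ge0).
\end{equation}
In particular, for every $r>R_Z(\delta_1)$ there is a ball of radius $r$ in which every $\delta_1$-path eventually stays.

\item Suppose that $Z$ has $k$-point $(L,\delta_2)$-proxies, where $0\le L<1$ and $2\le k\le N+1$. Then part 1 applies with parameters for which $\lambda\le\sqrt L$ and
\begin{equation}\label{new}
R=\frac{\delta_1+\kappa_{N,k}\delta_2}{1-L}.
\end{equation}
If, in addition, some $0$-path converges to $\tilde x$, then every $\delta_1$-path satisfies $\limsup_t\|x^t-\tilde x\|\le(\delta_1+2\delta_2)/(1-L)$.

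\item Suppose that $Z,K:D\to D$ satisfy $\|K-Z\|\le\delta_1$ and that at least one of them is Lipschitz. For $m\ge1$ put
\[
\Delta_m=\delta_1\min\Big\{1+\sum_{j=1}^{m-1}\Lip(K^j),\ 1+\sum_{j=1}^{m-1}\Lip(Z^j)\Big\}.
\]
If $Z^m$ has an orthogonal $(\lambda,\gamma)$-proxy with $\lambda<1$ and fixed point $x^*$, then $\limsup_t\|K^t(x^0)-x^*\|\le R(\lambda,\gamma,\Delta_m)$ for every $x^0\in D$.
\end{enumerate}
\end{thm}

\begin{proof}
1) A proxy exists by Lemmas \ref{lem:finite} and \ref{lem:exist}, and it has a unique fixed point by Banach's theorem. Taking $y=x^*$ in \eqref{orth} gives
\begin{equation}\label{lyap}
\|Z(x)-x^*\|^2\le\lambda^2\|x-x^*\|^2+\gamma^2\qquad(x\in D).
\end{equation}
Thus $\rho_t=\|x^t-x^*\|$ satisfies $\rho_{t+1}\le f(\rho_t)$, with $f$ as in \eqref{f}. Since $f$ is nondecreasing, is $\lambda$-Lipschitz and fixes $R$, we get $(\rho_{t+1}-R)_+\le\lambda(\rho_t-R)_+$. This proves \eqref{trap}.

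2) Write $\kappa=\kappa_{N,k}$ and $\beta=\kappa\delta_2$. Let $\xi$ be a random profile with at most $k$ values, and let $C_S$ be a proxy on its support. By \eqref{var}, $\Var C_S(\xi)\le L^2\Var\xi$ and $\Var\big(Z(\xi)-C_S(\xi)\big)\le\delta_2^2$. The square root of the variance is a seminorm, so
\[
\sqrt{\Var Z(\xi)}\le L\sqrt{\Var\xi}+\delta_2.
\]
Lemma \ref{lem:finite} and the substitution $u=\kappa\sqrt{\Var\xi}$ now give, for every $\lambda\ge0$,
\begin{equation}\label{defbound}
\gamma_Z(\lambda)^2\le\sup_{u\ge0}\big[(Lu+\beta)^2-\lambda^2u^2\big].
\end{equation}
Define $R$ by \eqref{new}. If $R=0$, take $\lambda=L$ and $\gamma=0$. Otherwise take
\[
\lambda^2=L\Big(L+\frac\beta R\Big),\qquad\gamma^2=\beta(\beta+LR).
\]
Since $\beta/R\le1-L$, we have $\lambda^2\le L$. Moreover,
\begin{equation}\label{tangent}
\lambda^2u^2+\gamma^2-(Lu+\beta)^2=\frac{L\beta}R(u-R)^2\ge0.
\end{equation}
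By \eqref{defbound} and \eqref{tangent}, $\gamma_Z(\lambda)\le\gamma$. Setting $u=R$ in \eqref{tangent} gives $f(R)=LR+\beta+\delta_1=R$, so $R=R(\lambda,\gamma,\delta_1)$.

For the last assertion, let $y^t\to\tilde x$ be a $0$-path. A proxy on $\{x^t,y^t\}$ gives $\|x^{t+1}-y^{t+1}\|\le L\|x^t-y^t\|+2\delta_2+\delta_1$. Iterating this inequality proves the claim.

3) For $x\in D$ we have the telescoping identity
\[
K^m(x)-Z^m(x)=\sum_{j=0}^{m-1}\Big[K^j\big(K(Z^{m-1-j}(x))\big)-K^j\big(Z(Z^{m-1-j}(x))\big)\Big].
\]
The same identity holds with $K$ and $Z$ exchanged. Hence $\|K^m-Z^m\|\le\Delta_m$. For each $0\le r<m$, the sequence $\{K^{mn+r}(x^0)\}_n$ is therefore a $\Delta_m$-path of $Z^m$. Part 1 applies to these $m$ sequences with the same center and radius.
\end{proof}

\begin{rem}
Theorem \ref{thm:main} contains the bounds of \cite[Theorem 1]{AAEB}, including their centers. Let $C$ be an ordinary $(L,\delta_2)$-proxy on $D$ with $L<1$, and take any $L$-Lipschitz extension to $\R^N$. Then $\|Z(x)-C(y)\|\le L\|x-y\|+\delta_2$. By \eqref{tangent} with $\beta=\delta_2$, the map $C$ is itself an orthogonal proxy whose radius is \eqref{old}. Thus $R_Z(\delta_1)$ is at most \eqref{old} for every choice of $C$.

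If $Z^m$ is an $L$-contraction with fixed point $\tilde x$, part 3 with $\gamma=0$ gives the radius $\Delta_m/(1-L)$ around $\tilde x$ for the whole orbit. When $K$ is Lipschitz, applying $K^r$ gives the radius $\Lip(K^r)\Delta_m/(1-L)+\|K^r(\tilde x)-\tilde x\|$. This is at most the radius $R_r$ in the second part of their theorem.
\end{rem}

\begin{rem}
The proof of \eqref{trap} uses only \eqref{lyap}. In a finite game one may therefore take as center the minimizer of the strongly convex function $c\mapsto\max_{x\in D}\big(\|Z(x)-c\|^2-\lambda^2\|x-c\|^2\big)$. The proxy need not be constructed.
\end{rem}

\subsection{Optimality of the Trapping Radius}

The \emph{radius} of a periodic path is that of the smallest closed ball containing it. The bound \eqref{new} cannot be reduced, even if the center is allowed to depend on the orbit.

\begin{prop}\label{prop:sharp}
Let $N\ge1$, $2\le k\le N+1$, $0\le L<1$ and $\delta_1,\delta_2\ge0$. There are maps $Z,K:\R^N\to\R^N$ such that $Z$ has $k$-point $(L,\delta_2)$-proxies, $\|K-Z\|\le\delta_1$, and $K$ has a periodic orbit whose radius equals \eqref{new}.
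\end{prop}

\begin{proof}
Let $v_0,\dots,v_N$ be unit vectors with pairwise inner products $-1/N$, and let $U$ be the orthogonal map that permutes them cyclically. Let $v(x)$ be a vector $v_j$ maximizing $\langle x,v_j\rangle$. With $\kappa=\kappa_{N,k}$, put
\[
Z(x)=U\big(Lx+\kappa\delta_2v(x)\big),\qquad K(x)=Z(x)+\delta_1Uv(x).
\]
Any $k$ of the vectors $v_j$ have squared distance $\frac{k-1}k\cdot\frac{N+1}N=\kappa^{-2}$ from their centroid. On a set of at most $k$ points, $v$ takes at most $k$ values. Hence $x\mapsto U(Lx+\kappa\delta_2\bar v)$ is an $(L,\delta_2)$-proxy there for a suitable centroid $\bar v$. For $R$ as in \eqref{new}, we have $K(Rv_j)=RUv_j$. The mean squared distance from this orbit to any point $c$ is $R^2+\|c\|^2$, so its radius is $R$.
\end{proof}

Proposition \ref{prop:sharp} concerns the worst map in a class. The next result concerns each map separately. Consider $n$ copies of the game, with update map
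\[
Z^{\times n}(x_1,\dots,x_n)=\big(Z(x_1),\dots,Z(x_n)\big),\qquad x_1,\dots,x_n\in D.
\]
A \emph{coupling} is a $1$-Lipschitz map $P:\R^{nN}\to\R^{nN}$ applied to the responses, such as an averaging or a projection onto a shared convex constraint. Let $W_n$ be the supremum of the radii of the periodic $\sqrt n\,\delta_1$-paths of $P\circ Z^{\times n}$, over all couplings $P$.

\begin{thm}\label{thm:converse}
Let $D$ be unbounded, let $Z:D\to\R^N$ be any map, and let $\delta_1>0$. Then $W_n\le\sqrt n\,R_Z(\delta_1)$ for all $n$, and
\[
\lim_{n\to\infty}\frac{W_n}{\sqrt n}=R_Z(\delta_1).
\]
In particular, $W_n/\sqrt n$ is bounded if and only if $Z$ has an orthogonal proxy with $\lambda<1$.
\end{thm}

\begin{proof}
If $C$ is an orthogonal $(\lambda,\gamma)$-proxy of $Z$, summing \eqref{orth} over the copies shows that $P\circ C^{\times n}$ is an orthogonal $(\lambda,\sqrt n\gamma)$-proxy of $P\circ Z^{\times n}$. Since $R(\lambda,\sqrt n\gamma,\sqrt n\delta_1)=\sqrt nR(\lambda,\gamma,\delta_1)$, the upper bound follows from Theorem \ref{thm:main}.

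For the lower bound, fix $0<r<R_Z(\delta_1)$. Let $T\subseteq[0,\infty)^2$ be the convex hull of the pairs $(\Var\xi,\Var Z(\xi))$ over all random profiles. It contains the origin.

\emph{Step 1: $T$ contains a point $(r^2,v)$ with $\sqrt v>r-\delta_1$.} The function
\[
\Psi(s)=\sup\{v':(s',v')\in T,\ s'\le s\},\qquad s\ge0,
\]
is nonnegative, nondecreasing and concave. Suppose that $\sqrt{\Psi(r^2)}\le r-\delta_1$. Then $\Psi$ is finite everywhere by concavity, and it has a supporting line $s\mapsto\lambda^2s+\gamma^2$ at $r^2$ with $\lambda,\gamma\ge0$. It follows that $\gamma_Z(\lambda)\le\gamma$ and $\sqrt{\lambda^2r^2+\gamma^2}+\delta_1\le r$. As $\delta_1>0$, we get $\lambda<1$. Since $\rho-f(\rho)$ is strictly increasing, we also get $R(\lambda,\gamma,\delta_1)\le r$. This contradicts $r<R_Z(\delta_1)$.

Hence $T$ contains a point $(s',v')$ with $s'\le r^2$ and $\sqrt{v'}>r-\delta_1$. Since $D$ is unbounded, $T$ also contains points with arbitrarily large first coordinate $S$. Mix such a point into $(s',v')$ with weight $\alpha=(r^2-s')/(S-s')$. The result is $(r^2,v)$ with $v\ge(1-\alpha)v'$, which suffices when $S$ is large.

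\emph{Step 2: almost regular simplices.} Write $(r^2,v)=\sum_l\alpha_l(\Var\xi_l,\Var Z(\xi_l))$ as a finite convex combination. Divide the $n$ copies into groups of sizes $n_l$ with $n_l/n\to\alpha_l$. Fix $M\ge2$. Draw $X^1,\dots,X^M\in D^n$ with all blocks independent, where the blocks in group $l$ are distributed as $\xi_l$. By \eqref{var} and the law of large numbers, for $i\ne j$,
\begin{equation}\label{lln}
\frac1n\|X^i-X^j\|^2\to2r^2,\qquad\frac1n\|Z^{\times n}(X^i)-Z^{\times n}(X^j)\|^2\to2v
\end{equation}
in probability. We may therefore choose deterministic points for each $n$ so that \eqref{lln} holds. Their centroid $\bar X$ satisfies
\begin{equation}\label{centroid}
\frac1n\|X^i-\bar X\|^2=\frac1{nM}\sum_j\|X^i-X^j\|^2-\frac1{2nM^2}\sum_{j,l}\|X^j-X^l\|^2\to r^2\Big(1-\frac1M\Big).
\end{equation}

\emph{Step 3: closing the cycle.} If $r<\delta_1$, put $\theta=0$. Otherwise choose $\theta$ with $r-\delta_1<\theta r<\min\{r,\sqrt v\}$. In both cases $0\le\theta<1$ and $(1-\theta)r<\delta_1$. With indices modulo $M$, put $Y^i=\bar X+\theta(X^{i+1}-\bar X)$. By \eqref{lln}, for large $n$ and all $i,j$,
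\[
\|Y^i-Y^j\|=\theta\|X^{i+1}-X^{j+1}\|\le\|Z^{\times n}(X^i)-Z^{\times n}(X^j)\|.
\]
Kirszbraun's theorem gives a coupling $P$ with $P(Z^{\times n}(X^i))=Y^i$ for all $i$. By \eqref{centroid}, for large $n$,
\[
\|X^{i+1}-Y^i\|=(1-\theta)\|X^{i+1}-\bar X\|\le\sqrt n\,\delta_1.
\]
Thus $X^1,\dots,X^M$ form a periodic $\sqrt n\,\delta_1$-path of $P\circ Z^{\times n}$. By \eqref{var}, its squared radius is at least $M^{-1}\sum_i\|X^i-\bar X\|^2$. Therefore $\liminf_nW_n/\sqrt n\ge r\sqrt{1-1/M}$. Let $M\to\infty$ and then $r\uparrow R_Z(\delta_1)$. The final assertion follows from Lemma \ref{lem:exist}.
\end{proof}

\begin{rem}
Let $\rho(Z,\delta_1)$ be any estimate, defined for all maps, that bounds the radii of periodic $\delta_1$-paths and satisfies $\rho(P\circ Z^{\times n},\sqrt n\,\delta_1)\le\sqrt n\,\rho(Z,\delta_1)$ for all $n$ and $P$. The infimum of \eqref{old} over all proxies is such an estimate, and so is $R_Z$. Under the assumptions of Theorem \ref{thm:converse}, $\rho(Z,\delta_1)\ge R_Z(\delta_1)$. A single uncoupled copy of $Z$ may have a smaller limit set. If $D$ is bounded, the theorem applies after adding a dummy player, that is, to $(x,y)\mapsto(Z(x),0)$ on $D\times\R$. This changes neither the defect nor $R_Z$.
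\end{rem}

\subsection{The Exact Cost of an Ordinary Decomposition}

Let $\delta_Z(\lambda)\in[0,\infty]$ be the infimum of the $\delta$ for which $Z$ has an ordinary $(\lambda,\delta)$-proxy on all of $D$. The best radius obtainable from \eqref{old} is $\inf_{\lambda<1}(\delta_1+\delta_Z(\lambda))/(1-\lambda)$. We now compute $\delta_Z$.

A \emph{chain} in $D$ is specified by distinct points $x_1,\dots,x_n\in D$, a positive probability vector $p$, and symmetric weights $w_{ij}\ge0$. It is the continuous-time Markov chain $X_\tau$ with initial law $p$ that jumps from $x_i$ to $x_j$ at rate $w_{ij}/p_i$. Its \emph{speed} is $s=\sum_{i,j}w_{ij}\|x_i-x_j\|^2$. For a map $F$ on its states, put $G_F(\tau)=\E\|F(X_\tau)-F(X_0)\|^2$.

A \emph{Bernstein function} here means a finite function with $B(0)=0$ and
\[
B(u)=a+bu+\int_{(0,\infty)}(1-e^{-\theta u})\,\nu(d\theta)\qquad(u>0),
\]
where $a,b\ge0$ and $\nu$ is a positive measure. Schoenberg's theorem \cite{Sch} states that for such a function and a finite Euclidean set $X$ there is a map $F$ from $X$ to a Euclidean space with $\|F(x)-F(y)\|^2=B(\|x-y\|^2)$. (The term $a$ is obtained by appending mutually orthogonal vectors of length $\sqrt{a/2}$.) The next lemma is proved in Appendix I.

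\begin{lemma}\label{lem:dual}
For every chain in $D$, the function $G_Z$ is a Bernstein function and $G_{\rm id}(\tau)\le s\tau$. Moreover, for $\lambda\ge0$,
\begin{equation}\label{dual}
2\delta_Z(\lambda)^2=\sup_{\text{chains in }D}\Big[\int_0^\infty e^{-\tau}G_Z(\tau)\,d\tau-\lambda^2s\Big].
\end{equation}
\end{lemma}

\begin{thm}\label{thm:cost}
Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, and put $\psi(u)=\omega(\sqrt u)^2$. Let $\mathcal F_\omega$ consist of all maps $Z:D\to\R^N$, for all $N$ and all $D\subseteq\R^N$, that satisfy $\|Z(x)-Z(y)\|\le\omega(\|x-y\|)$. Then for every $\lambda\ge0$,
\begin{equation}\label{cost}
\sup_{Z\in\mathcal F_\omega}\delta_Z(\lambda)^2=\frac12\sup_{B\le\psi}\ \sup_{s>0}\Big[\int_0^\infty e^{-\tau}B(s\tau)\,d\tau-\lambda^2s\Big],
\end{equation}
where $B$ ranges over Bernstein functions. The left side is unchanged if $Z$ is restricted to simultaneous best response maps of finite games. In particular, for $\omega(u)=Lu+2\delta_2$ with $L,\delta_2>0$,
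\begin{equation}\label{pi}
\sup_{Z\in\mathcal F_\omega}\delta_Z(\lambda)=\delta_2\sqrt{2+\frac{\pi L^2}{2(\lambda^2-L^2)}}\qquad(\lambda>L),
\end{equation}
and the supremum is infinite for $\lambda\le L$.
\end{thm}

\begin{proof}
On $(0,\infty)$, $\omega$ is an infimum of affine functions with nonnegative coefficients. So $\psi$ is an infimum there of concave functions of the form $(a\sqrt u+b)^2$. Since $\psi$ is nondecreasing, it is concave on $[0,\infty)$.

Let $Z\in\mathcal F_\omega$ and take a chain of speed $s$. Jensen's inequality and Lemma \ref{lem:dual} give
\[
G_Z(\tau)\le\E\,\psi(\|X_\tau-X_0\|^2)\le\psi(G_{\rm id}(\tau))\le\psi(s\tau).
\]
If $s>0$, then $B(u)=G_Z(u/s)$ is a Bernstein function below $\psi$, and the brackets in \eqref{dual} and \eqref{cost} coincide. If $s=0$, the chain never moves and its bracket is zero, while the right side of \eqref{cost} is nonnegative. This proves the upper bound.

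For the lower bound, fix $B\le\psi$ and $s>0$. Let $h=n^{-1/4}$, and let $F$ be Schoenberg's map for $B$ on the cube $\{0,h\}^n$. Consider a game with $n$ leaders, where leader $i$ chooses $x_i\in\{0,h\}$ and has utility $-x_i^2$. For each coordinate $F_j$ of $F$, add a follower who chooses $y_j$ in the finite range of $F_j$ and has utility $-(y_j-F_j(x))^2$. The best response map is $Z(x,y)=(0,F(x))$, and it belongs to $\mathcal F_\omega$.

Keep $y$ fixed, start $x$ uniformly, and let each leader switch actions independently at rate $s/\sqrt n$. This is a chain of speed $nh^2s/\sqrt n=s$. At time $\tau>0$, its squared displacement is $h^2$ times a binomial variable with parameters $n$ and $q_n=\frac12(1-e^{-2s\tau/\sqrt n})$. The squared displacement thus has mean $\sqrt n\,q_n\to s\tau$ and variance at most $q_n\to0$. Since $B$ is nonnegative and continuous at $s\tau$, we get $\liminf_nG_Z(\tau)\ge B(s\tau)$. Fatou's lemma and \eqref{dual} give the lower bound.

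Finally, let $\omega(u)=Lu+2\delta_2$. Then $\psi(u)=L^2u+4L\delta_2\sqrt u+4\delta_2^2$ agrees with a Bernstein function on $(0,\infty)$, because $\sqrt u=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\theta u})\theta^{-3/2}d\theta$. Since $\int_0^\infty e^{-\tau}\sqrt\tau\,d\tau=\sqrt\pi/2$, the right side of \eqref{cost} equals
\[
\frac12\sup_{s>0}\big[4\delta_2^2+2\sqrt\pi L\delta_2\sqrt s-(\lambda^2-L^2)s\big].
\]
Maximizing over $\sqrt s$ proves the remaining claims.
\end{proof}

Take $\delta_1=0$, divide \eqref{pi} by $1-\lambda$, and minimize over $L<\lambda<1$. As $L\uparrow1$, the result is asymptotic to $\frac34\sqrt{3\pi}\,\delta_2(1-L)^{-3/2}$, with $\lambda-L\sim(1-L)/3$. For the same class of maps, Theorem \ref{thm:main} gives less than $\sqrt2\,\delta_2(1-L)^{-1}$.

A gap of this order occurs for a single map in every dimension $N\ge2$, even one with $(N+1)$-point proxies. The example uses an observation of Hyers and Ulam \cite{HU}: a sideways displacement of square-root size changes lengths by only a bounded amount.

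\begin{prop}\label{prop:plane}
Let $N\ge2$, $\frac12\le L<1$ and $\eta=1-L$. There is a map $Z$ with the following properties on every sufficiently large closed ball $D$ centered at the origin. It maps $D$ into itself, it has two fixed points at distance $2/\eta$, and it has $(N+1)$-point $(L,N+1)$-proxies. Moreover,
\[
\frac1\eta\le R_Z(0)\le\frac{N+1}\eta,\qquad\text{whereas}\qquad\inf_{0\le\lambda<1}\frac{\delta_Z(\lambda)}{1-\lambda}\ge\frac1{18\,\eta^{3/2}}.
\]
\end{prop}

\begin{proof}
Put $\ell=1/(16\eta)$ and $g(u)=4\sqrt\eta\,\operatorname{dist}(u,2\ell\mathbb Z)$. The range of $g$ is $[0,H]$ with $H=1/(4\sqrt\eta)$, so $|g(u)-g(v)|^2\le4\sqrt\eta\,H|u-v|=|u-v|$. As $2L\ge1$, the curve $\Gamma(u)=Lu\,e_1+g(u)e_2$ satisfies $\|\Gamma(u)-\Gamma(v)\|\le L|u-v|+1$. Define
\[
Z(x)=\Gamma(x_1)+\operatorname{sgn}(x_1)e_1.
\]
Large balls are invariant because $\|Z(x)\|\le L\|x\|+H+1$. The points $\pm\eta^{-1}e_1+g(\eta^{-1})e_2$ are fixed.

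Given at most $N+1$ profiles, list their distinct first coordinates as $u_1<\dots<u_j$. In the polygonal path $\Gamma(u_1),\dots,\Gamma(u_j)$, keep the first vertex and the edge directions, and shorten each edge by at most $1$ so that edge $i$ has length at most $L(u_{i+1}-u_i)$. Each vertex moves by at most $N$. By the triangle inequality, the new vertices are an $L$-Lipschitz function of the $u_i$. Allowing for the sign term, this is an $(L,N+1)$-proxy. Theorem \ref{thm:main} now gives both bounds on $R_Z(0)$, since a trapping ball must contain the two fixed points.

Choose an integer $M$ with $S:=M\ell\ge\eta^{-3/2}$, and let $D$ contain the points $j\ell e_1$ for $1\le j\le M+1$. Let $C$ be a $(\lambda,\delta)$-proxy on $D$ with $\lambda<1$. The polygonal path through the points $C(j\ell e_1)$ has length at most $\lambda S$. Its first two coordinates have total variations at least $LS-2\delta$ and $M(H-2\delta)$. By Minkowski's inequality,
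\begin{equation}\label{length}
\lambda^2\ge(L-2\delta/S)_+^2+\big((H-2\delta)/\ell\big)_+^2.
\end{equation}
If $\delta\le H/4$, the right side is at least $(1-9\eta/8)^2+4\eta>1$, which is impossible. Hence $\delta>1/(16\sqrt\eta)$. The first term of \eqref{length} then gives $1-\lambda\le\eta+2\delta/S\le18\eta^{3/2}\delta$.
\end{proof}

This map has two fixed points, so none of its iterates is a contraction. The second part of \cite[Theorem 1]{AAEB} therefore does not apply to it.

\subsection{Responses to Estimated Actions}

Suppose that players respond to estimates $\hat x^t\in D$ with $\|\hat x^t-K^t(x^0)\|\to0$, where $K:D\to D$ and $\|K-Z\|\le\delta_1$. For the responses $K(\hat x^t)$, the radius obtained in \cite[Section 4.3]{AAEB} is \eqref{old} multiplied by $3-2L$. This factor can be removed. Under the assumptions of part 1 of Theorem \ref{thm:main}, we have $\limsup_t\|\hat x^t-x^*\|\le R$. Then \eqref{lyap} gives
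\[
\limsup_t\|K(\hat x^t)-x^*\|\le f(R)=R.
\]

\section{Application to a Cournot Duopoly with an Entrant}\label{sec:cournot}

We add a third firm to the numerical duopoly of \cite{AAEB}. The price is $(400-a_1-a_2-a_3)_+$. Firms 1 and 2 choose quantities in $[0,400]$ at marginal costs $200$ and $100$. Firm 3 has marginal cost $220$ and produces either $0$ or $20$. The best responses of the first two firms are
\[
Z_1(a)=\tfrac12(200-a_2-a_3)_+,\qquad Z_2(a)=\tfrac12(300-a_1-a_3)_+.
\]
For the entrant, $Z_3(a)=20$ if $a_1+a_2<160$ and $Z_3(a)=0$ otherwise.

The pair $(Z_1,Z_2)$ is $\frac{\sqrt3}2$-Lipschitz on $\R^3$, since this is the operator norm of $\frac12\left(\begin{smallmatrix}0&1&1\\1&0&1\end{smallmatrix}\right)$. Also $|Z_3-10|=10$. Hence $C=(Z_1,Z_2,10)$ is an orthogonal $(\frac{\sqrt3}2,10)$-proxy, and its fixed point is $x^*=(30,130,10)$. By Theorem \ref{thm:main}, all $\delta_1$-paths approach the ball around $x^*$ of radius
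\[
4\delta_1+2\sqrt{3\delta_1^2+100}.
\]
With the same contraction, \eqref{old} gives $(4+2\sqrt3)(\delta_1+10)$. For $\delta_1=0$ these radii are $20$ and about $74.6$. The best response dynamics have the cycle
\[
(40,140,20)\ \longleftrightarrow\ (20,120,0),
\]
whose radius is $10\sqrt3\approx17.3$. The new bound is therefore within $16\%$ of the smallest possible radius in this game.

\section{Conclusion}\label{sec:conc}

Adding the contractive and non-contractive parts of a map in squares gives a trapping theorem that contains the bounds of \cite{AAEB} and whose hypothesis can be tested on $N+1$ profiles at a time. Its radius is sharp in every dimension. On unbounded domains with $\delta_1>0$, it is also optimal for each map among the estimates that are stable under replication and coupling. The cost of an ordinary decomposition has an exact worst-case value over all dimensions. We have not determined that value in a fixed dimension $N\ge2$, and our arguments do not cover non-Euclidean norms.

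\appendix
\section{Appendix I}

\begin{proof}[Proof of Lemma \ref{lem:exist}]
If $C$ is an orthogonal $(\lambda,\gamma)$-proxy, then \eqref{var} and \eqref{orth} give
\[
\Var Z(\xi)\le\E\|Z(\xi)-C(\E\xi)\|^2\le\lambda^2\Var\xi+\gamma^2
\]
for every random profile $\xi$. Hence $\gamma_Z(\lambda)\le\gamma$.

For the converse, call a nonempty set $\mathcal G\subseteq\R^N\times\R^N\times[0,\infty)$ \emph{balanced} if every finitely valued random element $(\xi,\zeta,w)$ of $\mathcal G$ satisfies $\Var\zeta\le\lambda^2\Var\xi+\E w$. We claim that for a balanced set $\mathcal G$ and any $y\in\R^N$ there is $q\in\R^N$ such that
\begin{equation}\label{onepoint}
\|z-q\|^2\le\lambda^2\|x-y\|^2+w\qquad\text{for all }(x,z,w)\in\mathcal G,
\end{equation}
and that $\mathcal G\cup\{(y,q,0)\}$ is then balanced.

Each constraint in \eqref{onepoint} defines a compact ball, so it suffices to satisfy finitely many of them. For triples $(x_i,z_i,w_i)\in\mathcal G$, $1\le i\le n$, consider
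\[
\Phi(p,q)=\sum_ip_i\big(\|z_i-q\|^2-\lambda^2\|x_i-y\|^2-w_i\big),
\]
where $p$ is a probability vector and $q\in\Conv\{z_1,\dots,z_n\}$. This function is linear in $p$ and convex in $q$. Let $(\xi,\zeta,w)$ have law $p$. By \eqref{var}, the choice $q=\E\zeta$ gives $\Phi(p,q)\le\Var\zeta-\lambda^2\Var\xi-\E w\le0$. The minimax theorem gives one $q$ with $\Phi(p,q)\le0$ for all $p$. This proves \eqref{onepoint}.

Now let $(\xi',\zeta',w')$ be a mixture that equals a random element $(\xi,\zeta,w)$ of $\mathcal G$ with probability $\theta$ and equals $(y,q,0)$ otherwise. By the last formula in \eqref{var},
\begin{align*}
\Var\zeta'-\lambda^2\Var\xi'
&=\theta^2\big(\Var\zeta-\lambda^2\Var\xi\big)+\theta(1-\theta)\,\E\big(\|\zeta-q\|^2-\lambda^2\|\xi-y\|^2\big)\\
&\le\theta^2\E w+\theta(1-\theta)\E w=\E w'.
\end{align*}
This proves the claim.

If $\gamma_Z(\lambda)\le\gamma$, the set $\{(x,Z(x),\gamma^2):x\in D\}$ is balanced. Apply the claim successively to a dense sequence of distinct points $y_1,y_2,\dots$ in $\R^N$, adding $(y_j,q_j,0)$ at step $j$. Put $C(y_j)=q_j$. By \eqref{onepoint}, $C$ is $\lambda$-Lipschitz on this sequence and satisfies \eqref{orth} for $y=y_j$. Its continuous extension is the required proxy.
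\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
Fix a chain. Give $(\R^N)^n$ the inner product $\langle c,c'\rangle_p=\sum_ip_i\langle c_i,c_i'\rangle$, and put $(Ac)_i=p_i^{-1}\sum_jw_{ij}(c_i-c_j)$. The operator $A$ is self-adjoint, the transition operator of the chain is $e^{-\tau A}$, and
\[
\langle c,Ac\rangle_p=\sum_{i<j}w_{ij}\|c_i-c_j\|^2\ge0.
\]
Let $z=(Z(x_i))_i$, and let $z^{(\theta)}$ be its component in the eigenspace of $A$ with eigenvalue $\theta\ge0$. By stationarity,
\[
G_Z(\tau)=2\langle z,(I-e^{-\tau A})z\rangle_p=2\sum_\theta(1-e^{-\theta\tau})\|z^{(\theta)}\|_p^2,
\]
which is a Bernstein function. The same formula for the identity map, together with $1-e^{-\theta\tau}\le\theta\tau$, gives $G_{\rm id}(\tau)\le s\tau$. Minimizing in each eigenspace separately gives
\begin{equation}\label{resolvent}
\min_c\big[\|c-z\|_p^2+\langle c,Ac\rangle_p\big]=\sum_\theta\frac\theta{1+\theta}\|z^{(\theta)}\|_p^2=\frac12\int_0^\infty e^{-\tau}G_Z(\tau)\,d\tau.
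\end{equation}
If $C$ is a $(\lambda,\delta)$-proxy on $D$, substituting $c_i=C(x_i)$ in \eqref{resolvent} yields
\begin{equation}\label{test}
\int_0^\infty e^{-\tau}G_Z(\tau)\,d\tau\le2\delta^2+\lambda^2s.
\end{equation}

Conversely, suppose that $\delta\ge0$ satisfies \eqref{test} for every chain. Assume that some finite set $\{x_1,\dots,x_n\}\subseteq D$ has no $(\lambda,\delta)$-proxy, and put $z_i=Z(x_i)$. Consider the convex functions
\[
g_i(c)=\|c_i-z_i\|^2-\delta^2,\qquad g_{ij}(c)=\|c_i-c_j\|^2-\lambda^2\|x_i-x_j\|^2\quad(i<j).
\]
Their maximum has a positive minimum on the compact convex set $\mathcal H=(\Conv\{z_1,\dots,z_n\})^n$. By the minimax theorem, some combination $\sum_ip_ig_i+\sum_{i<j}w_{ij}g_{ij}$ with nonnegative coefficients has a positive minimum on $\mathcal H$. After increasing every $p_i$ slightly and rescaling all coefficients, we may assume that $p$ is a positive probability vector.

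Projecting every $c_i$ onto $\Conv\{z_1,\dots,z_n\}$ increases none of the functions $g_i$ and $g_{ij}$. The combination therefore has a positive minimum on all of $(\R^N)^n$. By \eqref{resolvent}, the chain with these coefficients violates \eqref{test}, a contradiction.

Thus every finite subset of $D$ has a $(\lambda,\delta)$-proxy. The product over $x\in D$ of the closed balls of radius $\delta$ around $Z(x)$ is compact. In this product, the Lipschitz constraints are closed sets with the finite intersection property. Hence there is a $(\lambda,\delta)$-proxy on $D$. The supremum in \eqref{dual} is nonnegative, as a one-point chain shows, so \eqref{dual} follows.
\end{proof}

\end{document}
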